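# HOW SHOULD AN AGENT QUANTILIZE IN A STOCHASTIC ENVIRONMENT?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An agent that maximizes a proxy reward can do badly on the reward its designer had in mind. For a single decision, Taylor (2016) and Carey (2019) showed that the best worst-case response is quantilization, optimization or imitation, depending on how the proxy's error is bounded. This paper solves the same maximin problem exactly in every finite multi-step stochastic environment, for errors that depend on the whole trajectory and may be bounded on both sides. The solution is read off one distribution, built by mixing at the demonstrator's choices and averaging quantile functions at chance moves. The construction also handles moment constraints on the error, and can be approximated in polynomial time in Markov decision processes. For long horizons it obeys a Gaussian formula, whose error is independent of the horizon under a nondegeneracy condition. With an ergodic demonstrator of advantage variance $\sigma^2>0$ and an error bounded only above, the best guarantee over $H$ steps exceeds that of imitation by $(1+o(1))\sigma\sqrt{H\log H}$.

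## 1 INTRODUCTION

A written reward function usually omits part of what its designer wants, and an optimizer may exploit the omission. Demonstrations give some protection. A $q$-quantilizer (Taylor, 2016) samples from the best fraction $q$ of a demonstrator's actions, as ranked by the proxy. Suppose the omitted reward is bounded above and is not too negative on average over the demonstrations. Carey (2019), extending Taylor's argument, proved that no strategy then has a better guarantee than the best quantilizer.

That theorem concerns one decision. Carey applies it to longer tasks by treating a policy as a single action, and implements it by cloning the best trajectories. In a random environment, three difficulties arise:

- Many distributions over policies produce the same demonstrations, and they give very different bounds.
- The optimality proof penalizes one chosen action. A penalty on one policy is generally not the expectation of any reward on trajectories.
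- The best trajectories are partly lucky. Cloning them can incur a loss exponential in the horizon, even when $q\ge 1/4$.

This paper determines the optimal strategy and its value when rewards are attached to trajectories. The strategy carries a leniency that changes when the agent acts and stays fixed when chance acts. If the error is also bounded below, the agent may switch to optimization partway through an episode.

Section 2 gives the exact solution, with Theorem 7 as the main result. Section 3 computes it and determines its size over long horizons. Section 4 discusses earlier work and Section 5 concludes. Proofs are in Appendix A.

## 2 SEQUENTIAL QUANTILIZATION AND ITS THEORETICAL ANALYSIS

### 2.1 Setting and Goal

**Definition 1** (Sequential robust reward problem). *The environment is a finite rooted tree of histories. At a decision node the agent picks a child. At a chance node, child $j$ occurs with probability $p_j>0$. Leaves $\tau$ are trajectories. The agent knows the environment and is given:*

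- *an explicit reward $U(\tau)\in\mathbb R$;*
- *error bounds $b(\tau)\in[0,\infty]$ and $c(\tau)\in[0,\infty)$, and a tolerance $k>0$;*
- *a demonstrator $D$, who picks child $j$ of a decision node with probability $p_j\ge0$.*

A strategy $S$ is any randomized rule for choosing children. Write $P_S(n)$ for its probability of reaching node $n$. A node is *demonstrated* if $P_D(n)>0$.

**Definition 2** (Admissible performance). *A real function $U^*=U+I$ on trajectories is admissible if $-b\le I\le c$ and $\mathbb E_D[I]\ge-k$.*

The last inequality is Carey's $k$-adequacy. Put
$$\ell=U-b,\qquad u=U+c,\qquad \kappa=k+\mathbb E_D[c].$$
Admissibility then says that $\ell\le U^*\le u$ and $\mathbb E_D[u-U^*]\le\kappa$. The goal is to find
$$V=\sup_S G(S),\qquad G(S)=\inf_{U^*\text{ admissible}}\mathbb E_S[U^*],\tag{1}$$
and a strategy attaining it.

Let $L_n\in[-\infty,\infty)$ be the largest expected value of $\ell$ obtainable from $n$. It is computed by maximizing at decision nodes and averaging at chance nodes. A strategy attaining it is a *cautious optimizer*. Throughout, a missing node subscript refers to the root.

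### 2.2 Sequential quantilization and performance guarantees

The *upper quantile function* of a distribution is the nonincreasing function on $(0,1)$ that has that distribution under Lebesgue measure.

**Definition 3** (Profile). *The profile $\mu_n$ of a demonstrated node, with upper quantile function $z_n$, is defined backwards from the leaves. Sums run over demonstrated children.*

- *At a leaf, $\mu_\tau$ is the point mass at $u(\tau)$.*
- *At a chance node, $z_n=\sum_jp_jz_j$.*
- *At a decision node, $\mu_n$ is the image of $\sum_jp_j\mu_j$ under $y\mapsto\max(y,L_n)$.*

Mixing at chance nodes as well would let the agent select favorable chance outcomes. Averaging quantiles prevents this. By induction, $z_n\ge L_n$. Define
$$F_n(q)=\int_0^qz_n(x)\,dx,\qquad \Psi_n(t)=\int(y-t)_+\,\mu_n(dy).$$
Since $\int_0^q(z_n-t)\le\int_0^1(z_n-t)_+$,
$$F_n(q)\le qt+\Psi_n(t),\quad\text{with equality if }\mu_n(t,\infty)\le q\le\mu_n[t,\infty).\tag{2}$$
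A real pair $(q,t)$ is a *cut* at $n$ if it meets this equality condition and $t\ge L_n$. Every $q\in[0,1]$ belongs to a cut.

**Lemma 4** (Splitting property). *A cut $(q,t)$ at a demonstrated non-leaf node $n$ splits into cuts $(q_j,t_j)$ at its demonstrated children as follows, where $e=q-\sum_jp_jq_j$.*

- *a. At a chance node, $q_j=q$ and $\sum_jp_jt_j=t$.*
- *b. At a decision node, $t_j=t$ and $e\ge0$, with $e=0$ unless $t=L_n$.*

*With the convention $0\cdot(-\infty)=0$, every such split satisfies*
$$\Psi_n(t)=\sum_jp_j\Psi_j(t_j),\qquad F_n(q)=\sum_jp_jF_j(q_j)+eL_n.\tag{3}$$

**Definition 5** (Sequential $q$-quantilizer). *The strategy $Q_q$ starts with leniency $q\in(0,1]$ and keeps its leniency unchanged at chance nodes. At a decision node $n$ with leniency $q_n$, it takes any cut $(q_n,t)$ and splits it. With probability $p_jq_j/q_n$ it moves to child $j$ with leniency $q_j$. With the remaining probability $e/q_n$ it acts as a cautious optimizer from $n$ onward.*

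**Theorem 6** (Sequential quantilizer guarantee). *For every $q\in(0,1]$,*
$$G(Q_q)\ge\frac{F(q)-\kappa}{q}.$$

**Theorem 7** (Sequential quantilizer optimality). *In every sequential robust reward problem,*
$$V=\min\{t\in\mathbb R:\ t\ge L,\ \Psi(t)\le\kappa\}=\max\Big\{L,\ \max_{0<q\le1}\frac{F(q)-\kappa}{q}\Big\}.$$

- *a. If $V>L$, then $Q_q$ attains $V$ for $q=\mu(V,\infty)$. If $V=L$, the cautious optimizer attains it.*
- *b. There is a single admissible $U^*$ under which every strategy has expected performance at most $V$.*

Consider a tree with one decision, no chance nodes, and constant $b,c$. Raising values to $L$ does not change $\Psi$ on $[L,\infty)$. Writing $Q_q^{\circ}$ for Taylor's quantilizer, Theorem 7 therefore becomes
$$V=\max\Big\{\max U-b,\ \ \max_q\Big(\mathbb E_{Q_q^\circ}[U]-\frac kq+\frac{q-1}{q}c\Big)\Big\}.$$
The case $b=\infty$ is the conclusion of Carey's Theorems 5 and 6.

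With chance moves, it is no longer enough to choose between quantilizing and optimizing at the outset. Take $b=1$, $c=0$, $k<1/4$, and two equally likely states. In each, the demonstrator always takes an action with $U=0$. The other action has $U=2$ in the first state and $U=1/2$ in the second. Optimization guarantees $1/4$, and staying with the demonstrations guarantees $-k$. Here $\mu$ is the point mass at $1/2$, so $V=1/2-k$. The sequential quantilizer attains this by optimizing only in the first state.

Carey's value for implicit rewards with no upper bound also extends to every tree.

**Theorem 8** (Optimizer/imitator optimality). *If the constraint $I\le c$ is dropped, then $V=\max\{L,\ \mathbb E_D[U]-k\}$. It is attained by the cautious optimizer or by $D$.*

The next result identifies a distribution over policies to which the one-step theorem can be applied without loss. Assuming $c\equiv0$ costs nothing here, since $(U,k)$ can be replaced by $(u,\kappa)$.

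**Theorem 9** (Sorted demonstrations). *Let $b\equiv\infty$ and $c\equiv0$.*

- *a. For every $q\in(0,1]$, $\max\{\mathbb E_S[U]:P_S\le P_D/q\}=F(q)/q$.*
- *b. There is a distribution $D^\uparrow$ over deterministic policies that induces $P_D$ and under which a policy's expected explicit reward has law $\mu$. For all $q$ simultaneously, its ordinary $q$-quantilizer has the largest expected explicit reward among $q$-quantilizers of distributions inducing $P_D$. Its best quantilizer attains $V$.*

The choice of distribution matters. Suppose that one of $N$ equally likely states is drawn, and the demonstrator then picks reward $0$ or $1$ by a fair coin. For $k\le1/2$ we get $V=1-2k$. If policies are instead generated by an independent coin for each state, their values have variance $1/(4N)$. By Cauchy–Schwarz, the one-step bound is then at most
$$\max_q\Big(\frac12+\frac1{2\sqrt{Nq}}-\frac kq\Big)\le\frac12+\frac1{16Nk}.$$

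Other measures of reward error require only a change at the leaves. Let $\rho:\mathbb R\to[0,\infty)$ be convex, nondecreasing and nonconstant, with $\rho(-\infty)=0$. Its second derivative $\rho''$ is a measure of total mass $M\in(0,\infty]$.

**Theorem 10** (Convex adequacy). *Replace admissibility by the single condition $\mathbb E_D[\rho(-I)]\le k$. In Definition 3 take $L_n=-\infty$, let $\mu_\tau$ be the image of $\rho''$ under $x\mapsto U(\tau)-x$, and take quantile functions on $(0,M)$. Then $V$ is the unique solution of $\Psi(V)=k$, and $Q_q$ attains it for $q=\mu(V,\infty)$, which may now exceed $1$.*

*For $\rho(x)=x_+^r$ with $r\ge1$, the same value and strategy solve the problem under $\mathbb E_D|I|^r\le k$.*

## 3 LONG HORIZONS

Except in Theorem 13, this section assumes $b\equiv\infty$ and $c\equiv0$. Logarithms are natural.

### 3.1 Environments

Suppose every trajectory consists of $H\ge1$ decisions, each followed by a chance node. Let $J_n=\mathbb E_D[U\mid n]$, and let $m_n$ be the number of decisions remaining at $n$.

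At a decision node $n$, child $j$ has *advantage* $A_j=J_j-J_n$. Put $w_n=\sum_jp_jA_j^2$. Let $v_n$ be the expected sum of $w$ over the remaining decisions when $D$ is followed from $n$. Thus $v$ is the part of the variance of $U$ that comes from the demonstrator's choices.

**Definition 11** (Regular problem). *For $K\ge1$, a problem is $K$-regular if, on demonstrated nodes,*
$$|A_j|\le K,\qquad |v_j-v_n|\le K\ \text{ for each child $j$ of $n$},\qquad m_n\le K(1+v_n).$$
*It is strictly $K$-regular if also $w_n\ge1/K$ at demonstrated decision nodes with $v_n\ge K$.*

**Lemma 12** (Ergodic demonstrators). *Fix a finite Markov decision process (MDP) with additive explicit reward, and a stationary demonstrator whose state chain is irreducible and aperiodic. As the remaining horizon grows, $w_n$ converges to a function $w(\xi)$ of the state $\xi$. If $\sigma^2$ is its stationary mean, then $v=\sigma^2H+O(1)$.*

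*If $\sigma>0$, the problem is $K$-regular with $K$ independent of $H$. If $w(\xi)>0$ in every state, it is strictly so.*

### 3.2 Methods

The history tree of an MDP is exponentially large, and the implicit reward is an arbitrary function of its leaves. A nearly optimal strategy can still be found efficiently.

**Theorem 13** (Computation). *Consider an MDP with horizon $H$, explicit rewards in $[0,1]$ per step, a Markov demonstrator, and constant $b,c$. A strategy with $G(S)\ge V-\varepsilon$ can be computed and run using a number of arithmetic operations polynomial in $H$, $1/\varepsilon$ and the numbers of states and actions. Computing $V$ exactly is #P-hard.*

### 3.3 Results and Discussion

Let $Z$ be standard normal with density $\varphi$. Define $\gamma(q)=\varphi(x)$, where $\Pr(Z>x)=q$, and set $\gamma(0)=\gamma(1)=0$. Let $h$ be binary entropy.

**Theorem 14** (Gaussian profile). *There is a constant $C$, depending only on $K$, such that every strictly $K$-regular problem satisfies*
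$$\big|F(q)-qJ-\sqrt v\,\gamma(q)\big|\le C\,h(q)\qquad\text{for all }q\in[0,1].$$
*For $K$-regular problems the bound is $C\,h(q)\log(H+1)$.*

Note that $h(q)\le q\log(e/q)$. In the strict case, the best explicit reward under $P_S\le P_D/q$ is therefore determined to within $C\log(e/q)$, at every horizon.

This order of error cannot be lowered. If $U$ is a sum of $H$ fair $\pm1$ choices and $q=2^{-H}$, then $F(q)/q=H$, whereas $\sqrt v\,\gamma(q)/q\sim H\sqrt{2\log2}$.

**Corollary 15** (Long-horizon value). *Suppose $v>0$, and let $\theta$ solve $\mathbb E(Z-\theta)_+=k/\sqrt v$. In a strictly $K$-regular problem,*
$$V=J+\theta\sqrt v+O_K\big(\log(2+H/k)\big).$$
*In a $K$-regular problem the error has an extra factor $\log(H+1)$. In the setting of Lemma 12, with $\sigma>0$ and $k$ fixed,*
$$V=J+(1+o(1))\,\sigma\sqrt{H\log H}.$$

Imitation guarantees $J-k$. Two other baselines also fall short of $V$.

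**Proposition 16** (Baselines).

- *a. In the setting of Lemma 12, suppose all transition probabilities are positive and $k$ is fixed. Every Markov policy, even a time-dependent one, has guarantee at most $J+O(1)$.*
- *b. For each $H$ there is a task with at most $H$ decisions, $U\in\{0,1\}$ and $q\ge1/4$, in which the exact behavioral clone of the top-$q$ trajectories has guarantee at most $1-k2^H$.*

## 4 RELATED WORK

Quantilization and its one-step optimality are due to Taylor (2016), who also noted that the cost bound compounds under repeated use. The robust reward problem and the comparison with optimization and imitation are Carey's (2019). Recent one-step work on inference-time alignment obtains a $\chi^2$-regularized rule under squared error (Huang et al., 2025) and a top-quantile rule under a coverage penalty (Sriraman & Block, 2026).

Among multi-step treatments, Everitt et al. (2017) quantilize over states, and Kosoy (2018) treats penalties that add over states. Laidlaw et al. (2025) and Liu et al. (2026) treat correlated state-action rewards through occupancy measures. Those narrower error classes can permit better guarantees when they apply. Treating histories as states would express the present problem as an exponentially large convex program. The contribution here is its explicit solution, together with the sorted representation and the long-horizon estimate.

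Several ingredients have earlier sources. Inequality (2) is the variational formula for conditional value-at-risk (Rockafellar & Uryasev, 2000). Carrying a quantile level as a state variable comes from Pflug & Pichler (2016) and Chow et al. (2015), and Stanko & Macek (2019) relate that recursion to mixing distributions. In Chow et al., an adversary spends a likelihood-ratio budget on transitions, whereas here the agent spends it on actions. The equation $\Psi(t)=\kappa$ has the form of Weitzman's (1979) reservation value.

Theorem 9 refines the equivalence of mixed and behavioral strategies (Kuhn, 1953) using comonotone coupling (Dhaene et al., 2002). For exponential $\rho$, Theorem 10 gives the known soft Bellman recursion (Ziebart et al., 2010), and the general duality between regularization and reward robustness is also known (Husain et al., 2021). Paster et al. (2022) showed that conditioning on high returns mistakes luck for skill, and Pan & Schölkopf (2024) separate the two using advantages. Induction with the function $\gamma$ is familiar from Bobkov (1997).

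## 5 CONCLUSION

Quantilization remains optimal in stochastic multi-step tasks if its leniency is updated only on the agent's own choices and it may hand over to a cautious optimizer. One profile gives the value, an optimal strategy and a worst-case reward for every tolerance $k$. These results assume a finite environment with known transition and demonstration probabilities. They do not address the estimation of those probabilities from data.

## A PROOFS

### A.1 The exact solution

**Proof of Lemma 4.** a) Set $z_n(0-)=+\infty$ and $z_n(1+)=L_n$. Since $z_n\ge L_n$, a real pair $(q,t)$ with $q\in[0,1]$ is a cut exactly when
$$z_n(q+)\le t\le z_n(q-).$$
At a chance node, each endpoint is the $p$-average of the corresponding endpoints at the children. So there are real $t_j$ in the children's intervals with average $t$.

b) Let $\bar\mu=\sum_jp_j\mu_j$. Since $t\ge L_n$, we have $\bar\mu(t,\infty)=\mu_n(t,\infty)\le q$. Choose $\alpha\in[0,1]$ so that the numbers $q_j=\mu_j(t,\infty)+\alpha\mu_j\{t\}$ have average $\min(q,\bar\mu[t,\infty))$. Then $e\ge0$, and each $(q_j,t)$ is a cut because $t\ge L_n\ge L_j$. If $t>L_n$, then $\bar\mu[t,\infty)=\mu_n[t,\infty)\ge q$, so $e=0$.

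In both cases $qt=\sum_jp_jq_jt_j+eL_n$. By equality in (2), the two identities in (3) are therefore equivalent. At a chance node the second holds by definition. At a decision node the first holds because $(\max(y,L_n)-t)_+=(y-t)_+$ for $t\ge L_n$. □

**Proof of Theorem 6.** Let $q_n$ be the leniency that Definition 5 assigns to a demonstrated node $n$, and let $e_n$ be the remainder in its split. Put $e_n=0$ at chance nodes and leaves. Both numbers are zero at and below a node of leniency zero.

By induction on depth, $Q_q$ reaches $n$ without having switched with probability $P_D(n)q_n/q$. It switches at $n$ with probability $P_D(n)e_n/q$, and its conditional expected performance is then at least $L_n$. So for admissible $U^*$,
$$q\,\mathbb E_{Q_q}[U^*]\ge\mathbb E_D[q_\tau U^*(\tau)]+\sum_nP_D(n)e_nL_n.$$
Iterating the second identity of (3) gives
$$F(q)=\mathbb E_D[F_\tau(q_\tau)]+\sum_nP_D(n)e_nL_n.\tag{4}$$
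By (2), $F_\tau(q_\tau)\le q_\tau U^*(\tau)+\Psi_\tau(U^*(\tau))$. Admissibility gives $\mathbb E_D[\Psi_\tau(U^*(\tau))]=\mathbb E_D[u-U^*]\le\kappa$. Hence $F(q)\le q\,\mathbb E_{Q_q}[U^*]+\kappa$. □

**Lemma 17** (Equalizing reward). *For every real $t\ge L$ there is a real function $R\ge\ell$ on trajectories such that:*

1. *$\mathbb E_D[\Psi_\tau(R(\tau))]=\Psi(t)$;*
2. *$\mathbb E_S[R]\le t$ for every $S$, with equality if $S$ visits only demonstrated nodes.*

**Proof.** Split the root cut $(\mu(t,\infty),t)$ repeatedly, obtaining a threshold $t_n\ge L_n$ at each demonstrated node. On demonstrated leaves put $R(\tau)=t_\tau$. On other leaves put $R=\ell$ where $\ell$ is finite, and $R=-N$ otherwise. The first claim follows by iterating (3).

Let $j$ be an undemonstrated child of a demonstrated node $n$, which must be a decision node. A deterministic policy from $j$ either has finite expected $\ell$ or has expected $\ell$ equal to $-\infty$. In the first case its expected $R$ is at most $L_j\le t_n$. In the second, its expected $R$ tends to $-\infty$ as $N$ grows. There are finitely many nodes and policies, so for large $N$ no such move is worth more than $t_n$.

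Thresholds are copied at decision nodes and preserved on average at chance nodes. Backward induction now proves the second claim. □

**Proof of Theorem 7.** The function $\Psi$ is continuous and nonincreasing, with limits $+\infty$ at $-\infty$ and $0$ at $+\infty$. Since $\kappa>0$, the minimum in the statement exists. Call it $t^*$.

Take $R$ from Lemma 17 with $t=t^*$, and set $U^*=\min(R,u)$. Then $\ell\le U^*\le u$, and
$$\mathbb E_D[u-U^*]=\mathbb E_D(u-R)_+=\Psi(t^*)\le\kappa.$$
So $U^*$ is admissible, and every strategy earns at most $t^*$ under it. In particular $V\le t^*$.

The cautious optimizer guarantees $L$, so it attains $t^*$ if $t^*=L$. If $t^*>L$, then $\Psi(t^*)=\kappa$, and hence $q=\mu(t^*,\infty)>0$. Equality in (2) gives $(F(q)-\kappa)/q=t^*$, so $G(Q_q)\ge t^*$ by Theorem 6. This proves $V=t^*$ and both parts.

Every term in the second formula for $V$ is a lower bound on the guarantee of some strategy, and one of them equals $t^*$. That formula follows. □

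**Proof of Theorem 8.** The two strategies guarantee $L$ and $\mathbb E_D[U]-k$ respectively. Let $t$ be the larger number, and apply Lemma 17 to the profiles built with $c=0$. The resulting $R$ satisfies $R\ge\ell$ and $\mathbb E_D[R]=t\ge\mathbb E_D[U]-k$. It is therefore admissible when there is no upper bound, and it holds every strategy to at most $t$. □

**Proof of Theorem 9.** Suppose $P_S\le P_D/q$. Take a root cut $(q,t)$ and the reward $R$ of Lemma 17. Then
$$\mathbb E_S[U]\le\mathbb E_S[R]+\mathbb E_S(U-R)_+\le t+\Psi(t)/q=F(q)/q.\tag{5}$$

Construct $D^\uparrow$ backwards over the demonstrated nodes, starting with the empty policy at each leaf. At a decision node, draw a child from $D$ and then a policy from that child's distribution, completing it arbitrarily on the other branches. The value has law $\sum_jp_j\mu_j$.

At a chance node, arrange each child's policies along $(0,1)$ in decreasing order of value, giving each an interval as long as its probability. Draw one uniform $x$, and use the policy at position $x$ in every child. Each child's marginal distribution is unchanged, so the trajectory law is the demonstrator's. The value is $\sum_jp_jz_j(x)=z_n(x)$ almost surely.

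The ordinary $q$-quantilizer of any distribution inducing $P_D$ satisfies $P_S\le P_D/q$, so (5) applies to it. That of $D^\uparrow$ has explicit reward $F(q)/q$. This proves (a) and the comparison in (b). Its expected implicit loss is at most $k/q$, so Theorem 7 gives the last claim. □

**Proof of Theorem 10.** The assumptions give $\rho(y)=\int(y-x)_+\rho''(dx)$, so $\Psi_\tau(t)=\rho(U(\tau)-t)$. Both profile operations preserve the total mass $M$. They also preserve finiteness of $\Psi$, at chance nodes by convexity of $(\cdot)_+$. In particular $\mu_n[t,\infty)\le\Psi_n(t-1)<\infty$, and $z_n$ is real on $(0,M)$.

Inequality (2) and Lemmas 4 and 17 hold with $(0,M)$ in place of $(0,1)$, taking $z_n(M+)=-\infty$ when $M$ is finite. The only new point is that $z_j(0+)$ or $z_j(M-)$ may be infinite. But a real cut with $q=0$ at a chance node forces every $z_j(0+)$ to be finite, and one with $q=M$ forces every $z_j(M-)$ to be finite. So the children's intervals still contain real points with the required average. It follows that Definition 5 makes sense from any root cut with $q>0$.

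The function $\Psi$ falls continuously from $+\infty$ to $0$, strictly wherever it is positive. Thus $\Psi(t^*)=k$ has one solution, and $q=\mu(t^*,\infty)$ is positive and finite. Admissibility now reads $\mathbb E_D[\Psi_\tau(U^*(\tau))]\le k$, which is all that the proof of Theorem 6 needs. So $G(Q_q)\ge t^*$. Lemma 17 supplies an admissible $R$ holding every strategy to at most $t^*$.

For $\rho(x)=x_+^r$, the condition $\mathbb E_D|I|^r\le k$ defines a smaller class, so the guarantee persists. This class contains $\min(R,U)$, so the upper bound persists too. □

### A.2 Markov environments

**Proof of Lemma 12.** Let $\Pi$ be the demonstrator's transition matrix. Its powers converge geometrically. The expected reward over $m$ steps from state $\xi$ is therefore $m\bar r+\beta(\xi)+O(\lambda^m)$, for some $\bar r$, $\beta$ and $\lambda<1$.

It follows that the advantages with $m$ steps remaining are bounded and converge geometrically, and so do their variances $w_m(\xi)$. Hence
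$$v_m(\xi)=\sum_{i=0}^{m-1}(\Pi^iw_{m-i})(\xi)=\sum_{i=0}^{m-1}(\Pi^iw)(\xi)+O(1)=\sigma^2m+O(1).$$
Values of $v$ at chance nodes are averages of these. This gives regularity when $\sigma>0$. If every $w(\xi)$ is positive, then $w_m$ is bounded away from zero for large $m$, and enlarging $K$ gives strict regularity. □

**Proof of Theorem 13.** Assume $\varepsilon\le1$ and put $\eta=\varepsilon/H$. Let $r_n$ be the explicit reward collected on the way to $n$. Compute profiles $\hat\mu_n$ as in Definition 3, with one change. At a chance node, round $\sum_jp_j\hat z_j$ down to the grid $r_n+c+\eta\mathbb Z$, and then take the maximum with $L_n$.

After subtracting $r_n$, both $L_n$ and $\hat z_n$ depend only on the time, the state and, at chance nodes, the action. Each profile lies in $[r_n+c,\,r_n+c+H]$. Chance profiles therefore have $O(H^2/\varepsilon)$ atoms, and decision profiles have at most that many per action. Merging sorted lists computes them all in polynomially many operations.

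Mixing, averaging and taking the maximum with $L_n$ are monotone, and do not increase uniform distances between quantile functions. So $z-\varepsilon\le\hat z\le z$.

Run Definition 5 with the rounded profiles. Lemma 4b is unchanged, and $\hat F_n\le\sum_jp_j\hat F_j$ at chance nodes. Thus (4) holds with $\le$, and the proof of Theorem 6 gives the guarantee
$$\frac{\hat F(q)-\kappa}{q}\ge\frac{F(q)-\kappa}{q}-\varepsilon.$$
The left side is monotone on each linear piece of $\hat F$, so it is maximized at a breakpoint or at $1$. Use that quantilizer if its bound exceeds $L$, and the cautious optimizer otherwise. By Theorem 7 this guarantees $V-\varepsilon$.

For hardness, take positive integers $d_1,\dots,d_H$ with sum $W$, and an integer $0\le d<W$. Counting the $a\in\{0,1\}^H$ with $\sum_ia_id_i\le d$ is #P-hard (see Dyer & Frieze, 1988). Let the demonstrator choose each $a_i$ uniformly, with $U=\sum_ia_id_i/W$, $b=\infty$ and $c=0$.

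Here $\mu$ is the law of $U$, and $V\le t$ exactly when $\Psi(t)\le k$. The numbers $\Psi(d/W)$ and $\Psi((d+1)/W)$ are multiples of $2^{-H}/W$ in $[0,1]$. Binary search over $k$ finds them with polynomially many evaluations of $V$. Their difference is $\Pr(\sum_ia_id_i>d)/W$, which determines the count. □

### A.3 The long-horizon estimates

**Proof of Theorem 14.** Put $g_n(q)=F_n(q)-qJ_n$. Then $g_n=0$ at leaves and $g_n=\sum_jp_jg_j$ at chance nodes. At a decision node,
$$g_n(q)=\max\Big\{\sum_jp_j\big(q_jA_j+g_j(q_j)\big):\ q_j\in[0,1],\ \sum_jp_jq_j=q\Big\}.\tag{6}$$
Indeed, for a cut $(q,t)$, inequality (2) bounds $\sum_jp_jF_j(q_j)$ by $qt+\Psi_n(t)=F_n(q)$, and Lemma 4 attains this bound.

By induction, $\mu_n$ has mean $J_n$ and is supported within $Km_n$ of $J_n$. Writing $\bar q=\min(q,1-q)$, we get
$$|g_n(q)|\le Km_n\bar q.\tag{7}$$
This settles $q\in\{0,1\}$.

Fix $q\in(0,1)$, let $\Pr(Z>x)=q$, and put $\zeta=1+|x|$. Abbreviate $\gamma=\gamma(q)$ and $h=h(q)$. Differentiation gives $\gamma'=x$, $\gamma''=-1/\gamma$ and $\gamma'''=x/\gamma^2$. The standard Mills-ratio bounds give, with absolute constants,
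$$\zeta^2\asymp\log(e/\bar q),\qquad\gamma\asymp\bar q\zeta,\qquad h\asymp\bar q\zeta^2\asymp\gamma\zeta\asymp\gamma^2/\bar q.\tag{8}$$

We bound $|g_n-\sqrt{v_n}\,\gamma|$ at decision nodes by induction on $m_n$. It is zero at leaves. Fix a decision node $n$, and write $s=\sqrt{v_n}$ and $w=w_n$. Let $\epsilon>0$ be sufficiently small in terms of $K$. Implied constants below depend only on $K$, and not on $\epsilon$.

*Step 1: extreme quantiles.* Suppose $\zeta\ge\epsilon s$. Then $m_n\le K(1+\epsilon^{-2})\zeta^2$ and $s\gamma\le\zeta\gamma/\epsilon$. By (7) and (8),
$$|g_n(q)-s\gamma|\le B_0h$$
for a constant $B_0=B_0(K,\epsilon)\ge1$. From now on suppose $\zeta<\epsilon s$, so that $s>1/\epsilon$.

*Step 2: one round with Gaussian continuations.* For each child $j$, let $s_j=\sum_ip_i\sqrt{v_i}$, summing over the children $i$ of $j$. The numbers $v_i$ lie within $2K$ of $s^2$, and their mean over all grandchildren of $n$ is $s^2-w$. Expanding the square root gives
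$$s_j=s+O(1/s),\qquad\sum_jp_js_j=s-\frac w{2s}+O(s^{-3}).\tag{9}$$

For a vector $\mathbf q$ feasible in (6), define
$$T(\mathbf q)=\sum_jp_j\big(q_jA_j+s_j\gamma(q_j)\big),\qquad \Delta(\mathbf q)=\sum_jp_j|q_j-q|,\qquad\delta(\mathbf q)=h-\sum_jp_jh(q_j).$$
Expanding the entropies and applying Pinsker's inequality,
$$\delta=q\,\mathrm{KL}\Big(\frac{p_jq_j}{q}\Big\|\,p_j\Big)+(1-q)\,\mathrm{KL}\Big(\frac{p_j(1-q_j)}{1-q}\Big\|\,p_j\Big)\ge\frac{\Delta^2}{2\bar q}.\tag{10}$$

If $|y|\le K/s$, then $|\gamma y|\le\bar q/2$ by (8) and the choice of $\epsilon$. Within distance $\bar q/2$ of $q$, both $\gamma$ and $\zeta$ change by bounded factors. Taylor's theorem therefore gives
$$\gamma(q+\gamma y)=\gamma\cdot\big(1+xy-\tfrac12y^2+O(\zeta|y|^3)\big),\qquad\gamma'(q+\gamma y)=x-y+O(\zeta y^2).$$
Since $\sum_jp_jA_j=0$, the vector $q_j^0=q+\gamma A_j/s$ is feasible, and $\sum_jp_js_jA_j=O(1/s)$ by (9). Hence
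$$T(\mathbf q^0)=\gamma\cdot\Big(\frac ws+s-\frac w{2s}-\frac w{2s}+O(\zeta/s^2)\Big)=s\gamma+O(h/s^2).$$

The function $T$ is concave. Its $j$th partial derivative at $\mathbf q^0$ is
$$p_j\big(A_j+s_j\gamma'(q^0_j)\big)=p_j\big(sx+O(\zeta/s)\big).$$
For feasible $\mathbf q$ we have $\sum_jp_j(q_j-q_j^0)=0$ and $\sum_jp_j|q_j-q_j^0|\le\Delta+K\gamma/s$. The tangent bound thus yields
$$T(\mathbf q)\le s\gamma+O(h/s^2)+O(\zeta\Delta/s).$$
By the arithmetic-geometric mean inequality, the last term is at most $\Delta^2/(2\bar q)+O(\bar q\zeta^2/s^2)$. Using (8) and (10), there is $C_1=C_1(K)$ such that
$$T(\mathbf q^0)\ge s\gamma-\frac{C_1h}{s^2},\qquad T(\mathbf q)\le s\gamma+\frac{C_1h}{s^2}+\delta(\mathbf q).\tag{11}$$

*Step 3: regular problems.* Suppose that $|g_i-\sqrt{v_i}\,\gamma|\le Bh$ on all of $[0,1]$ at every grandchild $i$, where $B\ge1$. Then $|g_j-s_j\gamma|\le Bh$ on $[0,1]$, and (6) gives
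$$T(\mathbf q^0)-Bh+B\delta(\mathbf q^0)\ \le\ g_n(q)\ \le\ \max_{\mathbf q}\big(T(\mathbf q)+Bh-B\delta(\mathbf q)\big).\tag{12}$$
By (11), $|g_n(q)-s\gamma|\le(B+C_1/s^2)h$. Regularity gives $1/s^2\le2K/m_n$. Together with Step 1, the induction closes with the constants $B_m=B_0+2KC_1\sum_{i=1}^m1/i$. This proves the bound with $\log(H+1)$.

*Step 4: strictly regular problems.* Here the entropy decrease $\delta$ absorbs the error of each round. For small $\epsilon$ we have $s^2\ge K$, so $w\ge1/K$.

Call $\mathbf q$ *spread* if $\Delta(\mathbf q)\ge\gamma/(4K^2s)$. By (8) and (10), spread vectors satisfy $\delta\ge c_2h/s^2$ for some $c_2=c_2(K)>0$. The vector $\mathbf q^0$ is spread, because $\sum_jp_j|A_j|\ge w/K\ge K^{-2}$.

Take $B=\max(B_0,\,1+C_1/c_2)$. By (11), the left side of (12) is at least $s\gamma-Bh$, and each spread vector contributes at most $s\gamma+Bh$ to the right side.

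If $\mathbf q$ is not spread, then
$$\sum_jp_jq_jA_j=\sum_jp_j(q_j-q)A_j\le K\Delta\le\frac{\gamma w}{4s}.$$
Concavity of $\gamma$ and (9) give
$$\sum_jp_js_j\gamma(q_j)\le\gamma\sum_jp_js_j+x\sum_jp_j(s_j-s)(q_j-q)\le\gamma\cdot\Big(s-\frac w{2s}+O(\zeta/s^2)\Big).$$
Adding these inequalities and using $\zeta<\epsilon s$,
$$T(\mathbf q)\le\gamma\cdot\Big(s-\frac1{4Ks}+O(\epsilon/s)\Big)\le s\gamma$$
for small $\epsilon$. Since $\delta\ge0$, these vectors also contribute at most $s\gamma+Bh$ to (12). The induction closes with the same $B$ at every depth. □

**Proof of Corollary 15.** By Theorem 7, $V-J=\max_q(g(q)-k)/q$, where $g(q)=F(q)-qJ$. Applying (2) to the normal distribution gives
$$\theta\sqrt v=\max_q\frac{\sqrt v\,\gamma(q)-k}{q}.$$
Both objectives equal $-k$ at $q=1$. By (7), a maximizer of the first therefore satisfies $1/q\le1+KH/k$.

Cauchy–Schwarz gives $\gamma(q)\le\sqrt q$, so a maximizer of the second satisfies
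$$\frac kq\le k+\sqrt{v/q}\le k+\frac k{2q}+\frac v{2k}.$$
Thus $1/q\le2+v/k^2\le2+K^2H/k^2$. At either maximizer,
$$h(q)/q\le\log(e/q)=O_K\big(\log(2+H/k)\big).$$
Applying Theorem 14 at each maximizer proves the error bounds.

Finally, $\log\mathbb E(Z-\theta)_+\sim-\theta^2/2$ as $\theta\to\infty$. For fixed $k$ and $v=\sigma^2H+O(1)$, this gives $\theta\sim\sqrt{\log H}$. The error $O(\log^2H)$ is of lower order than $\theta\sqrt v$. □

**Proof of Proposition 16.** a) A policy that reaches an undemonstrated trajectory has guarantee $-\infty$. For any other Markov policy $S$, let $\lambda_i\ge1$ be its largest action-probability ratio to $D$ over the states reachable at time $i$. Put $\Lambda=\prod_i\lambda_i$.

All transitions are possible, so some trajectory $\tau$ has $P_S(\tau)/P_D(\tau)=\Lambda$. An implicit reward of $-k/P_D(\tau)$ on $\tau$, and zero elsewhere, is admissible and costs $S$ exactly $k\Lambda$.

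At time $i$, the total variation distance between the action distributions of $S$ and $D$ is at most $1-1/\lambda_i\le\log\lambda_i$. The difference $\mathbb E_S[U]-J$ is the expected sum of advantages under $S$, and these are bounded by some $K$ independent of $H$. Therefore
$$G(S)\le J+2K\log\Lambda-k\Lambda\le J+O(1).$$

b) In each of $H$ rounds, the demonstrator chooses *stop* or *try* by a fair coin. Stopping ends the episode with $U=0$. Trying ends it with $U=1$ with probability $1/2$, and otherwise leads to the next round. After $H$ failed tries, $U=0$.

Let $q=P_D(U=1)\ge1/4$. The top-$q$ trajectories contain only tries and together visit every decision node, so their clone always tries. The trajectory with $H$ failures has probability $4^{-H}$ under $D$ and $2^{-H}$ under the clone. Giving it implicit reward $-k4^H$, and giving all other trajectories zero, is admissible. The clone's performance is then at most $1-k2^H$. □
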